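\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sp}{\mathcal{S}^{d-1}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title{\bf A finite-dimensional approach to the limit law of maximal projection tests on the hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the functional limit theorem behind the maximal projection tests of uniformity of Borodavka and Ebner. For every sample size, the underlying process is a fixed linear image of a standardized sum of random vectors in a Euclidean space. The ordinary central limit theorem then yields the limit process, its weak convergence and its covariance kernel in one step. Neither a central limit theorem in Banach spaces nor the Funk--Hecke theorem is needed. The same representation gives the limit under contiguous alternatives and, combined with a known Berry--Esseen inequality, a rate of convergence.
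\end{abstract}

\section{Introduction}\label{sec:intro}
A statistical analysis of directions usually starts by asking whether the data favour any direction at all. To formalize the question, fix $d\ge2$, and let $U_1,U_2,\ldots$ be independent and identically distributed (iid.) random vectors on $\Sp=\{x\in\R^d:\|x\|=1\}$. One wishes to test
\begin{equation*}
H_0:\ U_1\sim\mathcal{U}(\Sp),
\end{equation*}
where $\mathcal{U}(\Sp)$ is the normalized surface measure. Throughout, $U$ is a random vector with this uniform law. The best known procedures use the sample mean, as in Rayleigh \cite{R:1919}, or the scatter matrix, as in Bingham \cite{B:1974}. Both belong to Gin\'e's class of Sobolev tests \cite{G:1975}. Tests built from one-dimensional projections appear in \cite{CCF:2009}, and \cite{GV:2018} surveys the field.

Borodavka and Ebner \cite{BE:2023} compare, in every direction $b\in\Sp$, the empirical moment of order $\beta\in\N$ of the projected sample with its null value $\psi_d(\beta)=\E(b^\top U)^\beta$, which is the same for all $b$. This leads to
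\begin{equation}\label{eq:stat}
Z_{n,\beta}(b)=\frac1{\sqrt n}\sum_{j=1}^n\left((b^\top U_j)^\beta-\psi_d(\beta)\right),
\qquad T_{n,\beta}=\max_{b\in\Sp}Z_{n,\beta}^2(b).
\end{equation}
The choice $\beta=1$ gives Rayleigh's test, while $\beta=3,4$ give spherical versions of the skewness and kurtosis of Malkovich and Afifi \cite{MA:1973}. The main theorem of \cite{BE:2023}, Theorem 2.1 there, states that under $H_0$ the process $Z_{n,\beta}$ converges weakly to a continuous Gaussian process, and it expresses the covariance kernel by Legendre polynomials.

The proof in \cite{BE:2023}, which follows Baringhaus and Henze \cite{BH:1991}, rests on two substantial tools. Convergence comes from a central limit theorem (CLT) for Lipschitz processes under a metric entropy condition, see \cite{AG:1980}, Corollary 7.17. The kernel is computed in a separate lemma from the Funk--Hecke theorem and the weighted orthogonality relations of the Legendre polynomials. According to its abstract, the journal version keeps the Banach space method.

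We show that both tools can be dropped. The definitions of the symbols in the theorem combine to an identity
\begin{equation}\label{eq:key}
(b^\top u)^\beta-\psi_d(\beta)=a(b)^\top\Phi(u),\qquad b,u\in\Sp,
\end{equation}
where $a$ and $\Phi$ are continuous maps into some $\R^D$, and $\Phi(U)$ is centred with unit covariance matrix. The direction is thereby separated from the data, and only the CLT in $\R^D$ remains to be applied.

This argument has several antecedents. First, applying the CLT to a vector of spherical harmonics is the standard treatment of Sobolev statistics with finitely many terms, which are quadratic forms in that vector, see \cite{G:1975} and \cite{J:2008}, Section 3. We borrow the device from there. Second, $d\sqrt{T_{n,2}}$ is the two-sided eigenvalue statistic of Cutting, Paindaveine and Verdebout \cite{CPV:2020}, Section 5. Extending \cite{AS:1972}, they describe its limit through a Gaussian matrix, so a finite-dimensional treatment is known for $\beta=2$, as it is for $\beta=1$. Third, finite expansions of the \emph{limit} process are used in \cite{BH:1991,BE:2023}, and maxima of Gaussian multilinear forms are studied in \cite{KT:2001}. Our contribution is to use the expansion before passing to the limit, where it proves the theorem for all $\beta$. We are not aware of an earlier proof along these lines.

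Section \ref{sec:null} states the limit theorem and its consequences, Section \ref{sec:cont} treats contiguous alternatives, and Section \ref{sec:concl} discusses the scope of the method. Appendix \ref{sec:A} proves the few facts on spherical harmonics that we use, and Appendix \ref{sec:B} contains the remaining proofs. No result of \cite{BE:2023} is assumed.

\section{Limit null distribution of \texorpdfstring{$T_{n,\beta}$}{the test statistic}}\label{sec:null}
We view $Z_{n,\beta}$ as a random element of $C(\Sp,\R)$, the continuous real functions on $\Sp$ with the supremum norm $\|\cdot\|_\infty$. For $k\in\N_0$, let $\Hs_k$ consist of the restrictions to $\Sp$ of the real harmonic polynomials on $\R^d$ that are homogeneous of degree $k$, and put $\nu_d(k)=\dim\Hs_k$. Choose a basis of $\Hs_k$ that is orthonormal for $\langle f,g\rangle=\E f(U)g(U)$, and write it as a column vector $\phi_k$, with $\phi_0=1$. The $d$-dimensional Legendre polynomials $P_k^d$ and the constants $c_{k,d}(\beta)$ are defined by
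\begin{align}
\nu_d(k)\,P_k^d(b^\top u)&=\phi_k(b)^\top\phi_k(u),& b,u&\in\Sp,\label{eq:defP}\\
t^\beta&=\sum_{k=0}^\beta c_{k,d}(\beta)\,P_k^d(t),& t&\in[-1,1].\label{eq:defc}
\end{align}
These are the definitions of \cite{BE:2023}, Appendix A. The surface area of $\Sp$ is absent from \eqref{eq:defP} because our bases are normalized with respect to a probability measure. Lemma \ref{lem:harm} confirms that both definitions make sense.

Let $D=\nu_d(1)+\cdots+\nu_d(\beta)$, and define $\Phi,a:\Sp\to\R^D$ by stacking blocks:
\begin{equation*}
\Phi(u)=\big(\phi_k(u)\big)_{k=1}^{\beta},\qquad
a(b)=\left(\frac{c_{k,d}(\beta)}{\nu_d(k)}\,\phi_k(b)\right)_{k=1}^{\beta}.
\end{equation*}
The following is Theorem 2.1 of \cite{BE:2023}, including the formula for the kernel, with the limit process made explicit.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\beta\in\N$ and $N\sim\mathcal{N}_D(0,I_D)$. Then
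\begin{equation}\label{eq:Z}
Z_\beta(b)=a(b)^\top N,\qquad b\in\Sp,
\end{equation}
is a centred Gaussian process whose paths are continuous. Its covariance kernel is $\rho_\beta(b,v)=\eta_\beta(b,v)-\psi_d^2(\beta)$, where
\begin{equation}\label{eq:eta}
\eta_\beta(b,v):=\E\big[(b^\top U)^\beta(v^\top U)^\beta\big]
=\sum_{k=0}^\beta\frac{c_{k,d}^2(\beta)}{\nu_d(k)}\,P_k^d(b^\top v),\qquad b,v\in\Sp.
\end{equation}
Under $H_0$, we have $Z_{n,\beta}\cd Z_\beta$ in $C(\Sp,\R)$ as $n\to\infty$.
\end{theorem}

\begin{remark}\label{rem:op}
Put $\lambda_k=(c_{k,d}(\beta)/\nu_d(k))^2$. By \eqref{eq:Z},
\begin{equation*}
\rho_\beta(b,v)=a(b)^\top a(v)=\sum_{k=1}^\beta\lambda_k\,\phi_k(b)^\top\phi_k(v).
\end{equation*}
Hence the covariance operator $f\mapsto\E[\rho_\beta(\cdot,U)f(U)]$ on $L^2(\Sp)$ equals $\sum_{k=1}^\beta\lambda_k\Pi_k$, where $\Pi_k$ is the orthogonal projection onto $\Hs_k$. Its finite rank, spectrum and positivity, which form Proposition 2.3 of \cite{BE:2023}, can be read off. Moreover, \eqref{eq:Z} is the series representation that is obtained in Proposition 2.4 of \cite{BE:2023} by means of Mercer's theorem.
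\end{remark}

The proof of Theorem \ref{thm:main} does not need the values of the constants in \eqref{eq:defc}. To make the kernel explicit, we record them anyway. The formula is the classical expansion of a monomial in Gegenbauer polynomials, see \cite{NIST:2010}, Section 18.18, and we include a short derivation.

\begin{prop}\label{prop:coef}
Let $0\le k\le\beta$. If $\beta-k$ is odd, then $c_{k,d}(\beta)=0$. If $\beta-k=2l$ with $l\in\N_0$, then
\begin{equation*}
\frac{c_{k,d}(\beta)}{\nu_d(k)}=\frac{\beta!}{2^l\,l!}\prod_{j=0}^{\beta-l-1}\frac1{d+2j}.
\end{equation*}
\end{prop}

In particular, the constants are non-negative, as conjectured in Example 3.3 of \cite{BE:2023}. We now return to the test statistic. Since \eqref{eq:key} has no remainder term, error bounds for the CLT in $\R^D$ carry over to $T_{n,\beta}$.

\begin{corollary}\label{cor:T}
Under $H_0$, we have $T_{n,\beta}\cd\|Z_\beta\|_\infty^2$, and for every $n\in\N$
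\begin{equation*}
\sup_{t\ge0}\left|\Pb(T_{n,\beta}\le t)-\Pb\big(\|Z_\beta\|_\infty^2\le t\big)\right|
\le\frac{(42D^{1/4}+16)\,D^{3/2}}{\sqrt n}.
\end{equation*}
\end{corollary}

For $\beta=1$, one may take $\Phi(u)=\sqrt d\,u$ and $a(b)=b/\sqrt d$. Then $d\|Z_1\|_\infty^2=\|N\|^2\sim\chi^2_d$, which is the familiar limit of Rayleigh's statistic.

\section{Contiguous alternatives}\label{sec:cont}
Let $h:\Sp\to\R$ be bounded and measurable with $\E h(U)=0$. For $n\ge\sup h^2$, let $U_{n1},\ldots,U_{nn}$ be iid. with density $1+h/\sqrt n$ relative to $\mathcal{U}(\Sp)$, and form \eqref{eq:stat} from these observations. The next statement is Theorem 3.1 of \cite{BE:2023}, where it is derived from an expansion of the likelihood ratio and Le Cam's first and third lemmas. In view of \eqref{eq:key}, it suffices to compute one characteristic function.

\begin{theorem}\label{thm:cont}
Along these alternatives, $Z_{n,\beta}\cd Z_\beta+S_\beta^*$ in $C(\Sp,\R)$, where
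\begin{equation*}
S_\beta^*(b)=\E\left[\big((b^\top U)^\beta-\psi_d(\beta)\big)h(U)\right],\qquad b\in\Sp.
\end{equation*}
Consequently, $T_{n,\beta}\cd\|Z_\beta+S_\beta^*\|_\infty^2$.
\end{theorem}

\section{Conclusion and outlook}\label{sec:concl}
The weak limit theory of $T_{n,\beta}$, under the hypothesis and under contiguous alternatives, reduces to that of a single sample mean in $\R^D$. The reduction works because $t\mapsto t^\beta$ is a polynomial. For other transformations of the projections, such as the indicators in \cite{CCF:2009}, the expansion \eqref{eq:defc} does not terminate, and tightness needs its own argument. The constant in Corollary \ref{cor:T} is too large to be of numerical use at ordinary sample sizes. It would be interesting to know how the true error depends on $d$ and $\beta$.

\appendix

\section{Basic facts on spherical harmonics and Legendre polynomials}\label{sec:A}
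The following lemma and its proof are textbook material, see \cite{G:1996,M:1998}. Parts ii) and iii) are needed just to state Theorem \ref{thm:main}. We give the proof to show that no difficulty is concealed in the definitions. Below, $e_1$ and $e_2$ are the first two coordinate vectors of $\R^d$. Note that $\nu_d(k)\ge1$, since $\operatorname{Re}(x_1+\mathrm{i}x_2)^k$ is harmonic and equals $1$ at $e_1$.

\begin{lemma}\label{lem:harm}
\begin{enumerate}[label=\roman*)]
\item The spaces $\Hs_k$, $k\in\N_0$, are mutually orthogonal.
\item Exactly one polynomial $P_k^d$ satisfies \eqref{eq:defP}. It does not depend on the chosen basis, its degree is at most $k$, and $P_k^d(1)=1$.
\item $P_0^d,\ldots,P_\beta^d$ form a basis of the polynomials of degree at most $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Let $p$ and $q$ be harmonic polynomials, homogeneous of degrees $k\ne l$. Their outer normal derivatives on $\Sp$ are $kp$ and $lq$. With $\sigma$ denoting surface measure, Green's identity gives
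\begin{equation*}
(l-k)\int_{\Sp}pq\,\mathrm{d}\sigma=\int_{\|x\|\le1}(p\Delta q-q\Delta p)\,\mathrm{d}x=0.
\end{equation*}

ii) Two orthonormal bases of $\Hs_k$ differ by an orthogonal matrix, so they give the same function $G(b,u)=\phi_k(b)^\top\phi_k(u)$. An orthogonal transformation $A$ of $\R^d$ preserves harmonicity, homogeneity and the law of $U$. Thus $\phi_k(A\,\cdot)$ is again an orthonormal basis, and $G(Ab,Au)=G(b,u)$.

Let $p$ be a homogeneous polynomial of degree $k$ that equals $G(e_1,\cdot)$ on $\Sp$. Put $t=b^\top u$ and $s=\sqrt{1-t^2}$. For either sign, some orthogonal transformation sends $(b,u)$ to $(e_1,te_1\pm se_2)$. Hence
\begin{equation*}
G(b,u)=\tfrac12\big(p(te_1+se_2)+p(te_1-se_2)\big).
\end{equation*}
The odd powers of $s$ cancel and $s^2=1-t^2$, so the right-hand side is a polynomial in $t$ of degree at most $k$. Dividing it by $\nu_d(k)$ yields $P_k^d$, which is unique because $t$ ranges over $[-1,1]$. Finally, $\nu_d(k)P_k^d(1)=\E\|\phi_k(U)\|^2=\nu_d(k)$.

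iii) By ii), the function $u\mapsto P_k^d(e_1^\top u)$ is a non-zero element of $\Hs_k$. By i), the $\beta+1$ polynomials $P_0^d,\ldots,P_\beta^d$ are therefore linearly independent, and each has degree at most $\beta$.
\end{proof}

\section{Proofs of the main results}\label{sec:B}
We abbreviate $c_k=c_{k,d}(\beta)$ and $\nu_k=\nu_d(k)$. Recall that $\nu_0=1$ and $P_0^d=\phi_0=1$.

\bigskip\noindent
\textbf{Proof of Theorem \ref{thm:main}.}

\begin{proof}
Setting $t=b^\top u$ in \eqref{eq:defc} and inserting \eqref{eq:defP} gives
\begin{equation}\label{eq:split}
(b^\top u)^\beta=c_0+a(b)^\top\Phi(u),\qquad b,u\in\Sp.
\end{equation}
By Lemma \ref{lem:harm} i), the constant $1$ and the components of $\Phi$ are orthonormal, that is,
\begin{equation}\label{eq:mom}
\E\,\Phi(U)=0,\qquad \E\,\Phi(U)\Phi(U)^\top=I_D.
\end{equation}
Taking expectations in \eqref{eq:split} shows that $c_0=\psi_d(\beta)$, which proves \eqref{eq:key}. Summing over the sample, we obtain
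\begin{equation}\label{eq:lin}
Z_{n,\beta}=LW_n,\qquad\text{where}\quad W_n=\frac1{\sqrt n}\sum_{j=1}^n\Phi(U_j)\quad\text{and}\quad Lx=a(\cdot)^\top x.
\end{equation}
The map $L:\R^D\to C(\Sp,\R)$ is linear on a finite-dimensional space, hence continuous. Under $H_0$, \eqref{eq:mom} and the CLT in $\R^D$ give $W_n\cd N$. By the continuous mapping theorem,
\begin{equation*}
Z_{n,\beta}=LW_n\cd LN=Z_\beta\qquad\text{in } C(\Sp,\R).
\end{equation*}
The process $LN$ has continuous paths, and it is centred Gaussian because it is linear in $N$. Its covariance kernel is $a(b)^\top a(v)$. Using \eqref{eq:split} and \eqref{eq:mom}, and then \eqref{eq:defP}, we find
\begin{equation*}
\eta_\beta(b,v)=c_0^2+a(b)^\top a(v)=\sum_{k=0}^\beta\frac{c_k^2}{\nu_k^2}\,\phi_k(b)^\top\phi_k(v)=\sum_{k=0}^\beta\frac{c_k^2}{\nu_k}\,P_k^d(b^\top v).
\end{equation*}
This proves both $\rho_\beta=\eta_\beta-\psi_d^2(\beta)$ and \eqref{eq:eta}.
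\end{proof}

\noindent
\textbf{Proof of Proposition \ref{prop:coef}.}

\begin{proof}
By \eqref{eq:split} and orthonormality, $\E[(b^\top U)^\beta f(U)]=(c_k/\nu_k)f(b)$ for each component $f$ of $\phi_k$, and hence for each $f\in\Hs_k$. The choice $b=e_1$ and $f(x)=\operatorname{Re}(x_1+\mathrm{i}x_2)^k$ gives
\begin{equation*}
\frac{c_k}{\nu_k}=\E\,g(U),\qquad\text{where}\quad g(x)=x_1^\beta\operatorname{Re}(x_1+\mathrm{i}x_2)^k.
\end{equation*}
If $\beta-k$ is odd, then $g$ is an odd function and the expectation vanishes. If $\beta-k=2l$, then $g$ is homogeneous of degree $2m$ with $m=\beta-l$. Let $X\sim\mathcal{N}_d(0,I_d)$. Since $X/\|X\|$ is uniform and independent of $\|X\|^2\sim\chi_d^2$,
\begin{equation*}
\E\,g(X)=\E\|X\|^{2m}\;\E\,g(U)=\frac{c_k}{\nu_k}\prod_{j=0}^{m-1}(d+2j).
\end{equation*}
On the other hand, $X_1+\mathrm{i}X_2=R\,e^{\mathrm{i}\Theta}$, where $R^2\sim\chi^2_2$ and $\Theta$ is uniform on $[0,2\pi)$ and independent of $R$. The binomial expansion of $\cos^\beta\Theta=2^{-\beta}(e^{\mathrm{i}\Theta}+e^{-\mathrm{i}\Theta})^\beta$ yields
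\begin{equation*}
\E\,g(X)=\E R^{2m}\;\operatorname{Re}\E\big[e^{\mathrm{i}k\Theta}\cos^\beta\Theta\big]=2^m m!\cdot2^{-\beta}\binom{\beta}{l}=\frac{\beta!}{2^l\,l!}.
\end{equation*}
Comparing the two expressions completes the proof.
\end{proof}

\noindent
\textbf{Proof of Corollary \ref{cor:T}.}

\begin{proof}
The convergence follows from Theorem \ref{thm:main}, since $T_{n,\beta}=\|Z_{n,\beta}\|_\infty^2$. For the bound, and only here, we use Theorem 1.1 of Rai\v{c} \cite{R:2019}: if $\xi_1,\ldots,\xi_n$ are independent centred random vectors in $\R^D$ whose sum $W$ has covariance matrix $I_D$, then every measurable convex set $B\subset\R^D$ satisfies
\begin{equation*}
|\Pb(W\in B)-\Pb(N\in B)|\le(42D^{1/4}+16)\sum_{j=1}^n\E\|\xi_j\|^3.
\end{equation*}
Apply this to $\xi_j=\Phi(U_j)/\sqrt n$ and the closed convex set $B=\{x:\|Lx\|_\infty\le\sqrt t\}$. By \eqref{eq:lin}, the two probabilities are those in the corollary. Since $\|\Phi(u)\|^2=\sum_{k=1}^\beta\nu_kP_k^d(1)=D$ for all $u\in\Sp$, the sum of third moments equals $D^{3/2}/\sqrt n$.
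\end{proof}

\noindent
\textbf{Proof of Theorem \ref{thm:cont}.}

\begin{proof}
The identity \eqref{eq:lin} holds for arbitrary data on $\Sp$, so we may use it with $U_{nj}$ in place of $U_j$. Put $\delta=\E[\Phi(U)h(U)]$. Then $L\delta=S_\beta^*$ by \eqref{eq:key}. Fix $x\in\R^D$, and let $Y=x^\top\Phi(U)$. Both $Y$ and $h(U)$ are bounded and centred, with $\E Y^2=\|x\|^2$ and $\E[Yh(U)]=x^\top\delta$. A Taylor expansion of the exponential function therefore gives
\begin{align*}
\E\,e^{\mathrm{i}x^\top W_n}
&=\left(\E\left[e^{\mathrm{i}Y/\sqrt n}\left(1+\frac{h(U)}{\sqrt n}\right)\right]\right)^n\\
&=\left(1+\frac{\mathrm{i}x^\top\delta-\|x\|^2/2}{n}+O\big(n^{-3/2}\big)\right)^n
\longrightarrow e^{\mathrm{i}x^\top\delta-\|x\|^2/2}.
\end{align*}
By L\'evy's continuity theorem, $W_n\cd N+\delta$. Applying the continuous maps $L$ and $\|\cdot\|_\infty^2$ proves both assertions.
\end{proof}

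\end{document}
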